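# The Detection Boundary for Noisy Epidemics on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An epidemic is observed once, through a list of reports that misses most infected nodes and may consist almost entirely of false alarms. When can this list be told apart from a random sickness? Earlier work gives sufficient conditions. We determine the boundary, at the level of exponents, on the Erdős–Rényi graph $G(n,c/n)$ with fixed $c>1$.

The infection has about $n^{\sigma}$ seeds and reaches about $n^{\sigma+\tau}$ nodes, where $\tau>0$ and $\sigma+\tau<1$. Infected nodes report with probability $n^{-\beta}$. False positives occur independently with probability $n^{-\rho}$, where $0<\rho\le1$. We give an explicit critical exponent $\beta^*$. If $\beta<\beta^*$, a nearly quadratic-time algorithm that knows none of the parameters has vanishing error. If $\beta>\beta^*$, no test is asymptotically better than guessing.

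The same boundary decides which of two independent such graphs carried the epidemic. For exponential transmission times, it also decides whether spreading by contact is dominant or polynomially weak.

**Keywords:** epidemic process, network inference, detection boundary

## 1. INTRODUCTION

Reliable diagnoses of a contagion are scarce, while indirect evidence is abundant. Absences from work hint at influenza, unusual traffic hints at malware, and survey answers hint at the adoption of a product. Each source misses most true cases and flags many unrelated ones. Milling, Caramanis, Mannor and Shakkottai [14] proposed using the contact network to make sense of such data. They showed that one noisy snapshot can reveal an epidemic, and that it can reveal whether word of mouth or outside seeding drives the spread.

Four effects work against the observer: missed cases, false positives, the size of the outbreak, and the number of seeds. How much of each can be tolerated? When a given algorithm fails, has the information disappeared, or is the algorithm looking in the wrong place?

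We answer these questions on $G(n,c/n)$, for independent false positives and in the polynomial scaling of the abstract. The critical reporting exponent is

$$\beta^*=\sup_{j\ge1}\beta_j,\qquad \beta_j=\min_{0\le s\le 1/2}\Big\{\rho s+\frac{\sigma-s}{j}+\tau\max\Big(\frac1j,\theta(s)\Big)\Big\},\tag{1}$$

where $j$ ranges over the integers. For the susceptible-infected (SI) model, $\theta(s)=(c^{1-s}-1)/(c-1)$. Section 2 defines $\theta$ for other transmission times.

Each term corresponds to a kind of evidence. The term $j=1$ reflects the slightly higher degrees of infected nodes. The limit $j\to\infty$ reflects one ball that holds too many reports. For the values in between, no single ball need be suspicious, but too many balls hold $j$ reports. Our lower bound shows that no other evidence improves the exponent.

### 1.1 Related Work

The Median Ball Algorithm of [14] looks for a small ball covering a fixed fraction of the reports. Its guarantees assume bounded degree, a constant ratio of false to true reports, and an epidemic young enough to fit inside a ball that misses a fixed fraction of the graph. The same authors treat Erdős–Rényi graphs without false positives in [15].

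The closest later work is that of Meirom et al. [13], who count local hotspots and allow the ratio of false to true reports to diverge. One of their sufficient conditions uses a polynomial scaling like ours, with neighborhoods of bounded size. Khim and Loh [11] calibrate edge counts by random permutations. We borrow both ideas. To our knowledge, no matching necessary and sufficient condition was known for this problem. Sridhar and Poor [16] study a different one, in which noisy signals arrive over time.

Our algorithm also draws on scan statistics [2], on the counting of exceedances in higher criticism [7], and on the early infection of well-connected individuals [6]. The lower bound uses the overlap of two independent signals, as in [1, 3], after discarding atypical signals, as in [17]. Related calculations appear for planted subgraphs [8, 12]. Here no edges are planted: the graph has the same law under both hypotheses, and the signal is a subsample of a process that depends on it.

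### 1.2 Main Contributions

All results concern $G(n,c/n)$ under the scaling (3) below.

- **Algorithm.** The *Ball Census Algorithm* takes only the graph and the reports. It succeeds whenever $\beta<\beta^*$ (Theorem 1).
- **Converse.** For $\beta>\beta^*$, every test fails, even with known parameters and unlimited computation (Theorem 2). Both theorems allow any fixed continuous law of transmission times on $(0,\infty)$.
- **Causative network and dominant component.** The same exponent governs the choice between two independent graphs (Corollary 1). For the SI model, it also governs the mixed-infection problem of [14] when the two infections have the same size exponent (Theorem 3).
- **When geometry stops helping.** For a single-source SI epidemic, summing the degrees of the reporting nodes attains $\beta^*$ for every $\rho$ if and only if $\tau\ge\frac12+\frac1{2\sqrt c}$ (Corollary 2).

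We do not treat the critical case $\beta=\beta^*$, adversarial false positives, or regular graphs.

## 2. MODEL AND ALGORITHM

Throughout, "w.h.p." means with probability tending to 1 as $n\to\infty$. Put $L=\lceil\log^2 n\rceil$. The symbol $\mathcal L$ denotes a factor bounded by a fixed power of $\log n$, which may change from line to line.

**The Infection Process**

Let $G=(V,E)$ have law $G(n,c/n)$, with $c>1$ fixed. Each edge carries an independent transmission time, distributed as a fixed continuous random variable $T\in(0,\infty)$. In the SI model, $T$ is exponential with mean 1. We write $\Gamma_m$ for a sum of $m$ independent copies of $T$.

At time 0, a uniformly chosen node of the largest component is infected. Each node is also exposed from outside at an independent exponential time of rate $\gamma/n$, where $\gamma=0$ is allowed. The initial node and the nodes exposed by time $t$ are the *seeds*. Put $N=1+\gamma t$.

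An infected node passes the infection along each edge after that edge's transmission time. Let $S$ be the set infected by time $t$. Joining each node to its infector gives the *infection forest* $F$ on $S$, whose roots are seeds.

The function $\Lambda(z)=-\log\mathbb E e^{-zT}$ is concave and increases from 0 to $\infty$. For $s\in[0,1/2]$, define

$$\Lambda(\lambda_s)=(1-s)\log c,\qquad \lambda=\lambda_0,\qquad \theta(s)=\lambda_s/\lambda.\tag{2}$$

Then $\theta$ is smooth, positive, decreasing and convex, with $\theta(0)=1$. In the SI model, $\lambda_s=c^{1-s}-1$.

**The Reporting Process**

Each infected node enters the set $R$ of true reports independently with probability $q$. Independently, each node of $V$ enters a set $W$ with probability $p$. Under the *epidemic* hypothesis we observe $G$ and $Y=R\cup W$. Under the *random sickness* hypothesis, $Y$ is replaced by a uniformly random set of the same size. The number of reports therefore carries no information.

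We assume

$$N=n^{\sigma+o(1)},\quad e^{\lambda t}=n^{\tau+o(1)},\quad q=n^{-\beta+o(1)},\quad p=n^{-\rho+o(1)},\tag{3}$$

with constants $\sigma,\beta\ge0$, $\tau>0$, $\sigma+\tau<1$ and $0<\rho\le1$. Put $\kappa=\sigma+\tau-\beta$, the exponent of the number of true reports. From (1),

$$\beta_1=\sigma+\tau-\frac{1-\rho}2,\qquad \beta^*\le\sigma+\tau.$$

The *risk* of a test is the sum of its Type I and Type II error probabilities, averaged over $G$. By Markov's inequality, our conclusions also hold conditionally on $G$, outside a set of graphs of vanishing probability.

### 2.1 Graphs

W.h.p. the average degree $\bar d$ is $c+o(1)$, and the largest component has at least $c_0n$ nodes for a constant $c_0>0$ [10].

It is convenient to compute under the *uniform start*, in which the initial node is uniform on $V$. When the largest component has at least $c_0n$ nodes, the actual law has density at most $1/c_0$ with respect to the uniform start. Statements that hold w.h.p. therefore transfer to the actual model. Under the uniform start, the seeds are independent of $G$, and

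$$\mathbb P(\text{$h$ given distinct nodes are all seeds})\le (N/n)^h.\tag{4}$$

**LEMMA 1.** *The following hold w.h.p.*

*(a) In every subforest of $G$, for every node $v$ and every $\ell\le L$, at most $L^2c^\ell$ nodes are at distance $\ell$ from $v$. In particular, all degrees are at most $\mathcal L$, and $|\mathrm{Ball}(v,\ell)|\le\mathcal Lc^\ell$.*

*(b) The forest $F$ has depth less than $L$, and $|S|\le L^2Ne^{\lambda t}$.*

PROOF. (a) Let $h=\lceil\log n\rceil$. A violation at $(v,\ell)$ yields more than $(L^2c^\ell)^h$ ordered $h$-tuples of length-$\ell$ paths from $v$ whose union is a tree. Each path leaves the union of its predecessors at most once, so such a tuple has at most $(hL+1)^h$ possible shapes. Each shape has at most $c^{h\ell}$ copies in expectation. The violation thus has probability at most $((hL+1)/L^2)^h=n^{-\omega(1)}$, and a union bound applies. For balls, use a breadth-first search tree.

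(b) The expected number of $m$-edge paths from a seed with total time at most $t$ is at most

$$Nc^m\,\mathbb P(\Gamma_m\le t)\le Nc^me^{zt-m\Lambda(z)}\qquad(z\ge0).$$

Taking $m=L$ and $\Lambda(z)=1+\log c$ bounds the depth. Taking $z=\lambda$, summing over $m<L$ and applying Markov's inequality bounds the size. □

The next lemma finds many balls that are rich in infected nodes. The parameter $a$ sets the age of the infection at the center. Increasing $s$ selects smaller balls, whose infected nodes were reached in unusually few hops. The block argument is the classical one for branching random walks [5].

**LEMMA 2.** *Fix $a\in(0,\tau)$, $s\in[0,1/2]$ and $\delta>0$. Put*

$$b=-a\theta'(s),\qquad g=a\theta(s)+sb,\qquad \ell=\lfloor b\log_c n\rfloor .$$

*Then $0<g\le a$. W.h.p. there are at least $n^{\sigma+\tau-a-\delta}$ nodes $v$ with pairwise disjoint sets $S_v\subseteq S\cap\mathrm{Ball}(v,\ell)$, each of size $\lceil n^{g-\delta}\rceil$.*

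PROOF. Clearly $g>0$. Convexity gives $\theta(s)-s\theta'(s)\le\theta(0)=1$, so $g\le a$. We may assume that $\delta$ is small.

*Exploration.* Maintain a set of used nodes. To *expand* a used node, reveal its edges to the unused nodes, keep some of the neighbors as children, and mark them used. No pair is examined twice.

While $o(n)$ nodes are used, the number of neighbors found stochastically dominates $\min(\mathrm{Poisson}(c'),K)$, for any fixed $c'<c$, any fixed $K$ and all large $n$. We keep a number of children with exactly this law. This grows independent Galton–Watson trees with bounded offspring and independent transmission times. Their offspring mean $c_1$ can be made as close to $c$ as we like.

*One trial.* Let $\mu=\Lambda'(\lambda_s)$. Differentiating (2) gives $b=a\log c/(\lambda\mu)$. Hence

$$\ell\mu\le \frac a\lambda\log n,\qquad \ell(s\log c+\lambda_s\mu)=g\log n+O(1).$$

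Cramér's theorem gives $\mathbb P(\Gamma_h\le h\mu)=\exp\{-h(\Lambda(\lambda_s)-\lambda_s\mu)+o(h)\}$ as $h\to\infty$.

Define the *block children* of a node to be its descendants $h$ generations below that are reached from it in time at most $h\mu$. Their mean number is $m=c_1^h\,\mathbb P(\Gamma_h\le h\mu)$. Fix $h$ large and $c_1$ close to $c$, so that $m>1$ and $m^{\lfloor\ell/h\rfloor}\ge2n^{g-\delta}$.

Block generation $i$ has mean $m^i$ and second moment $O(m^{2i})$. By the Paley–Zygmund inequality, with probability bounded away from zero, some generation $i\le\ell/h$ has at least $n^{g-\delta}$ members. Stop at the first such generation, or at generation $\lfloor \ell/h\rfloor$ if there is none.

A trial uses $O(n^{g-\delta}\log n)$ nodes. A successful trial provides $\lceil n^{g-\delta}\rceil$ unexpanded nodes within $\ell$ hops and time $(a/\lambda)\log n$ of its starting node.

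*Starting nodes.* We need $n^{\sigma+o(1)}$ unexpanded nodes infected by time $o(\log n)$, and their number must tend to infinity. If $\sigma>0$, take the nodes exposed from outside by time 1.

If $\sigma=0$, use the uniform start and take the nodes at distance $d$ from the initial node. For fixed $d$, their number converges in law to generation $d$ of a Poisson$(c)$ Galton–Watson process. As $d\to\infty$, this generation becomes empty or diverges. The event that it is empty while the initial node lies in the largest component has vanishing probability as $n\to\infty$. Letting $d\to\infty$ slowly gives the required nodes w.h.p. in the actual model.

*Two rounds.* From each starting node, run a trial with parameters $(\tau-a-\delta,0)$ in place of $(a,s)$. Each success provides $\lceil n^{\tau-a-2\delta}\rceil$ nodes. From each of these, run a trial with parameters $(a,s)$.

In total, $o(n)$ nodes are used. The nodes provided are infected by time $(\tau-\delta+o(1))\lambda^{-1}\log n\le t$. By the law of large numbers, at least $n^{\sigma+\tau-a-3\delta}$ trials succeed in the second round. Replacing $\delta$ by $\delta/3$ and shrinking the sets completes the proof. □

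Lemma 2 with $s=0$, together with Lemma 1(b), shows that w.h.p. $|S|=n^{\sigma+\tau+o(1)}$.

### 2.2 Algorithm

For $X\subseteq V$, and with $B_v=\mathrm{Ball}(v,\ell)$, define

$$D(X)=\sum_{x\in X}(\deg x-\bar d),\qquad Z_\ell(X)=\max_v\frac{|B_v\cap X|-|B_v||X|/n}{\sqrt{1+|B_v||X|/n}},$$

$$H_{\ell,j}(X)=\#\{v:|B_v\cap X|\ge j\}.$$

**Algorithm 1: Ball Census Algorithm**

*Input:* graph $G$ and set of reports $Y$. *Output:* Epidemic or Random.

1. Draw $L^3$ independent uniformly random *reference sets* of size $|Y|$.
2. On $Y$ and on each reference set, evaluate $D$, $Z_\ell$ and $H_{\ell,j}$ for all $0\le\ell\le L$ and $1\le j\le L$.
3. Return Epidemic if some statistic is strictly larger on $Y$ than on every reference set. Otherwise return Random.

With a breadth-first search from each node, the running time is at most $\mathcal L\,n(n+|E|)$.

## 3. FALSE POSITIVES

We first bound the fluctuations that false positives cause in the counts $H_{\ell,j}$.

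**LEMMA 3.** *Suppose $\rho<1$. Fix $j$, let $\ell\le L$, and suppose $y=pc^\ell\le1$. Put $Q=ny^j$ and $H=H_{\ell,j}$. Over the randomness of $G$ and $W$,*

$$\operatorname{Var}H(W)\le\mathcal L\Big(Q+\frac{Q^2}{np}\Big).$$

*If $W^+\supseteq W$ is obtained by adding nodes independently so as to raise the density to $(1+\eta)p$, where $\eta\le1$, then $\mathbb E[H(W^+)-H(W)]\le\mathcal L\eta Q$.*

PROOF. A *witness* at $v$ is a tree rooted at $v$, of depth at most $\ell$, with $j$ distinct marked nodes, that is the union of the paths from $v$ to its marks. It is *present* if its edges lie in $G$ and its marks lie in $W$. The node $v$ is counted by $H(W)$ exactly when some witness at $v$ is present.

Witnesses have at most $\mathcal L$ shapes, each with at most $j\ell$ edges. The expected number present for $W^+$ but not for $W$ is at most $\mathcal Lnc^{j\ell}p^j((1+\eta)^j-1)$. This proves the second claim.

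The van den Berg–Kesten inequality [4] states that two increasing events of independent bits occur on disjoint sets of bits with probability at most the product of their probabilities. Hence $\operatorname{Var}H(W)$ is at most the expected number of ordered pairs $(U,U')$ of present witnesses that share a node.

Suppose the forest $U\cap U'$ has $h\ge1$ components. Let component $a$ contain $i_a$ nodes marked in both trees, and put $i=\sum_a i_a$. Each component has at most $j+1$ leaves and is determined by their positions in $U$ and $U'$. So there are at most $\mathcal L^h$ such patterns. If the union has $e$ edges, the pattern has at most $n^{2-h}c^ep^{2j-i}$ present copies in expectation.

To bound $e$, take a component with $i_a\ge1$. Let the smallest subtree containing its common marks have $m_a$ edges. In either witness, this subtree is a union of $i_a$ paths from its top node. The top node therefore has depth at most $\ell-m_a/i_a$, and in particular $m_a\le i_a\ell$. The paths from both roots to these marks thus cover at most

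$$m_a+2(\ell-m_a/i_a)\le\max(i_a,2)\,\ell$$

edges. Each of the other $2(j-i)$ marks adds at most $\ell$ edges.

The expected number of copies is therefore at most $Q^2\prod_af_a$, where $f_a$ equals $1/n$, $1/(np)$ or $1/(ny^{i_a})$ according as $i_a=0$, $i_a=1$ or $i_a\ge2$. Since $y\le1$ and $i\le j$,

$$\prod_af_a\le\max\Big(\frac1Q,\frac1{np}\Big)(np)^{-(h-1)}.$$

As $np$ is a positive power of $n$, summing over patterns and over $h$ proves the claim. □

**THEOREM 1. [Detection]** *Assume (3). If $\beta<\beta^*$, the risk of the Ball Census Algorithm tends to 0.*

PROOF. Under a random sickness, the observed set and the reference sets are exchangeable given $G$. There are $O(L^2)$ statistics, so the Type I error is $O(1/L)$.

Now suppose there is an epidemic. Note that $\kappa>0$. Below, $\delta>0$ is a sufficiently small constant. Given typical $G$ and $|Y|$, each bound on a reference set fails with polynomially small probability, so w.h.p. it holds for all $L^3$ of them.

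*Step 1: degrees.* Suppose $\beta<\beta_1$, that is, $2\kappa>1-\rho$.

Under the uniform start, when the $i$th node is infected, reveal its edges to the nodes not yet infected. The numbers of edges found are independent $\mathrm{Bin}(n-i,c/n)$ variables. W.h.p. the first $m$ of them sum to $(c+o(1))m$, uniformly for $n^{\tau/2}\le m\le n/\log n$. Every non-root node of $F$ has one further edge, to its infector, and there are $o(|S|)$ roots. Thus

$$D(S)\ge(1-o(1))|S|.$$

Given $G$ and $S$, the statistic $D(Y)$ has mean $q(1-p)D(S)=n^{\kappa+o(1)}$ and variance at most $\mathcal L(np+q|S|)$. On a reference set, $D$ has mean 0 and variance at most $\mathcal L|Y|$. Since $2\kappa>\max(1-\rho,\kappa)$, Chebyshev's inequality shows that w.h.p. the algorithm returns Epidemic.

From now on, assume

$$0<\kappa\le(1-\rho)/2.\tag{5}$$

Then $\rho<1$, and w.h.p. $|Y|\le np+n^\delta\sqrt{np}\le2np$.

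*Step 2: choosing a radius.* Fix $j$ with $\beta<\beta_j$. For $a\in[0,\tau]$ and $s\in[0,1/2]$, let

$$\Phi(a,s)=\sigma+\tau-a-s+j\big(a\theta(s)+\rho s-\beta\big).$$

This function is linear in $a$ and convex in $s$. By the minimax theorem,

$$\max_a\min_s\Phi=\min_s\max_a\Phi=j(\beta_j-\beta)>0.$$

By continuity, some $a\in(0,\tau)$ has $\min_s\Phi(a,s)>0$. Let $s$ attain this minimum, take $b,g,\ell$ from Lemma 2, and put

$$\chi=\sigma+\tau-a,\qquad \xi=g-\beta,\qquad \zeta=b-\rho.$$

These are the exponents of the number of centers, of the true reports per set $S_v$, and of the false positives per ball.

We have $\Phi(a,s)=\chi+j\xi-s(1+j\zeta)$ and $\partial_s\Phi(a,s)=-(1+j\zeta)$. By minimality, $s=1/2$ if $1+j\zeta>0$, and $s=0$ if $1+j\zeta<0$. Therefore

$$\chi+j\xi>\tfrac12\max(0,1+j\zeta).\tag{6}$$

Also, $g\le a$ gives $\chi+\xi\le\kappa$.

*Step 3: one crowded ball.* Suppose $\xi>\frac12\max(0,\zeta)$. Take one center $v$ from Lemma 2 and put $B=\mathrm{Ball}(v,\ell)$. Given $G$ and $S$, the numerator of $Z_\ell(Y)$ at $v$ has mean

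$$q(1-p)\big(|B\cap S|-|B||S|/n\big)$$

and variance at most $p|B|+q|B\cap S|+q|B||S|/n$. Here $q|B\cap S|\ge n^{\xi-\delta-o(1)}$. By (5) and Lemma 1,

$$q|B||S|/n\le n^{o(1)}\sqrt{p|B|}\le n^{\zeta/2+o(1)}.$$

So w.h.p. the numerator is at least $n^{\xi-2\delta}$. The denominator is at most $\sqrt{1+2p|B|}$, so $Z_\ell(Y)$ exceeds a positive power of $n$.

Bernstein's inequality also holds for sampling without replacement [9]. It shows that, on a reference set, each ratio in $Z_\ell$ exceeds $L$ with probability at most $e^{-L/3}$. Hence w.h.p. the algorithm returns Epidemic.

*Step 4: many slightly crowded balls.* Suppose instead that $\xi\le\frac12\max(0,\zeta)$. If $\zeta\ge0$, then (6) gives

$$0<\chi-\tfrac12+j(\xi-\zeta/2)\le\chi-\tfrac12+\xi-\zeta/2\le\kappa-\frac{1-\rho}2,$$

contradicting (5). Hence $\zeta<0$ and $\xi\le0$. It follows that

$$\frac{1+j\zeta}2<\chi+j\xi\le\kappa\le\frac{1-\rho}2.$$

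Lemma 3 thus applies, with $Q=n^{1+j\zeta+o(1)}\le np$. Write $H=H_{\ell,j}$. W.h.p. $H(W)\ge\mathbb EH(W)-n^{2\delta}\sqrt Q$.

Generate a reference set by giving the nodes independent uniform labels in $[0,1]$ and taking the $|Y|$ smallest. Put $\eta=2n^\delta/\sqrt{np}$. Except with probability $O(n^{-2\delta})$, all the chosen labels are at most $(1+\eta)p$. Since $H$ is increasing, the two parts of Lemma 3 show that w.h.p. every reference set $X$ satisfies

$$H(X)\le\mathbb EH(W)+2n^{2\delta}\sqrt Q.$$

Now consider the disjoint sets $S_v$ of Lemma 2. We have $|S_v|\to\infty$ and $q|S_v|=n^{\xi-\delta+o(1)}\to0$. So each contains at least $j$ true reports with probability $n^{j(\xi-\delta)+o(1)}$, independently of the others.

The set $W$ is independent of these events, and it meets any given ball of radius $\ell$ with probability at most $\mathcal Lpc^\ell=o(1)$. By Markov's inequality, w.h.p. most of the centers whose sets hold $j$ true reports are not counted by $H(W)$. Consequently, w.h.p.,

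$$H(Y)\ge H(W)+n^{\chi+j\xi-(j+2)\delta}.$$

By (6), this exceeds the value on every reference set. □

We turn to the converse. We condition on one epidemic and bound the chance that a second, independent epidemic on the same graph explains some of the same reports. The second epidemic can reuse edges of the first, and the task is to account for every way of doing so.

**THEOREM 2. [Impossibility]** *Assume (3), where now $\tau=0$ is also allowed. If $\beta>\beta^*$, the total variation distance between the laws of $(G,Y)$ and $(G,W)$ tends to 0. Consequently, every test of epidemic against random sickness has risk at least $1-o(1)$.*

PROOF. The second claim follows from the first. Indeed, applying a uniformly random permutation to the reports turns $Y$ into the random sickness and preserves the law of $(G,W)$.

Put $\varepsilon=\beta-\beta^*$. In this proof, $\mathcal L$ does not depend on $j$. Note that the proof of Lemma 1 also covers $\tau=0$.

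*Step 1: the basic inequality.* For $j\ge1$ and $m\ge0$, and with $\Gamma'$ an independent copy of $\Gamma$, define

$$u(j,m)=\sup_{\ell\ge0}c^\ell\,\mathbb P(\Gamma_\ell+\Gamma'_m/j\le t),$$

$$A(j,m)=Nq^jc^mu(j,m),\qquad Q(j,m)=np^jc^m.$$

Roughly, $A$ and $Q$ count the trees with $m$ edges that join $j$ true reports and $j$ false positives, respectively.

Chernoff's bound gives $c^\ell\,\mathbb P(\Gamma_\ell\le x)\le e^{\lambda x}$. For $x\in[0,jt]$, linearity gives $\lambda(t-x/j)+\lambda_sx\le t\max(\lambda,j\lambda_s)$. Hence

$$u(j,m)\le\mathbb E\big[e^{\lambda(t-\Gamma'_m/j)};\,\Gamma'_m\le jt\big]\le e^{t\max(\lambda,j\lambda_s)}c^{-(1-s)m}.$$

Take $s$ to attain the minimum defining $\beta_j$. Then $A/Q^s\le n^{j(\beta_j-\beta+o(1))}$, uniformly in $j$ and $m$. For large $n$, therefore,

$$A(j,m)\le n^{-\varepsilon j/2}\max\big(1,\sqrt{Q(j,m)}\big).\tag{7}$$

*Step 2: good epidemics.* A *family* is a nonempty set $J\subseteq R$ contained in one tree of $F$. Its *core* $C_J$ is the smallest subtree of $F$ containing it. Write $A(J)$ and $Q(J)$ for the values of $A$ and $Q$ at $j=|J|$ and $m=|E(C_J)|$.

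Call $(F,R)$ *good* if $F$ satisfies the bounds of Lemma 1(a) and (b), and

$$\sum_{\text{families }J}n^{\varepsilon|J|/2}\,\frac{A(J)}{Q(J)}\le n^{-\varepsilon/4}.\tag{8}$$

We show that this holds w.h.p. Work under the uniform start, on the event that $F$ has depth less than $L$. Then $m\le jL$.

Order the members of a family, and consider its core together with the path, of length $\ell$, from the root to the top of the core. The core can be built by attaching $j$ paths in turn, so there are at most $L((jL+1)L)^j$ shapes. Each shape has at most $n^{1+\ell+m}$ placements.

The core is the union of $j$ paths from its top, so one of them carries at least a fraction $1/j$ of its total time. By (4), a placement is realized with probability at most

$$\frac Nn\Big(\frac cn\Big)^{\ell+m}q^j\,\mathbb P(\Gamma_\ell+\Gamma'_m/j\le t).$$

After division by $j!$, the expected number of families with parameters $(j,m)$ is at most $\mathcal L^jA(j,m)$.

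By (7), the expected number of families with $Q(J)<1$ is at most

$$\sum_{j\ge1}(jL+1)\mathcal L^jn^{-\varepsilon j/2}=n^{-\varepsilon/2+o(1)}.$$

For $Q\ge1$, (7) gives $A^2/Q\le n^{-\varepsilon j}$. So the same sum bounds the expected contribution of the remaining families to (8). Markov's inequality shows that $(F,R)$ is good w.h.p.

*Step 3: a second moment.* Given $G$, the law of $Y$ restricted to good epidemics has the following density with respect to the law of $W$:

$$f(X)=\mathbb E\big[\mathbf 1_{\rm good}\,\mathbf 1_{R\subseteq X}\,p^{-|R|}\mid G\big].$$

Let $(F',R')$ be a second epidemic, conditionally independent of the first given $G$. Then $\mathbb E[f(W)^2\mid G]=\mathbb E[\mathbf 1_{\text{both good}}\,p^{-|R\cap R'|}\mid G]$. Expanding $p^{-|R\cap R'|}=\sum_{I\subseteq R\cap R'}(1/p-1)^{|I|}$ gives

$$\operatorname{Var}(f(W)\mid G)\le\Psi(G):=\sum_{I\ne\emptyset}p^{-|I|}\,\mathbb P(\text{both good},\ I\subseteq R\cap R'\mid G).$$

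The conditional total variation distance is at most $\mathbb P(\text{not good}\mid G)+\sqrt{\Psi(G)}$. When the largest component has at least $c_0n$ nodes, passing to the uniform start costs at most a factor $c_0^{-2}$ in $\Psi$. It remains to prove that $\mathbb E\Psi=o(1)$ under the uniform start.

*Step 4: the graph given the first epidemic.* Condition on the seeds, exposure times, infection times, forest and reports of a good first epidemic. Let $t_x$ be the infection time of $x$, capped at $t$.

For a pair $xy$ that is not an edge of $F$, the conditioning requires only that the edge be absent or have transmission time greater than $|t_x-t_y|$. These pairs therefore remain independent, and each is an edge with probability at most $c/n$.

Give weight 1 to the edges of $F$ and weight $c/n$ to all other pairs. The weight of a set of pairs is the product of their weights, and it bounds the conditional probability that they all lie in $G$. We claim two bounds for paths of length $\ell\le L$ from a fixed node $v$:

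- (i) The paths that end at a fixed node $z$ and use a pair outside $F$ have total weight at most $\mathcal Lc^\ell/n$.
- (ii) All the paths together have total weight at most $\mathcal Lc^\ell$.

A path with $r\ge1$ pairs outside $F$ splits into $r+1$ paths in $F$, some possibly single nodes. By Lemma 1(a), a first or last segment of length $d$ has at most $L^2c^d$ choices. A middle segment has $n$ choices if $d=0$, and at most $|S|L^2c^d$ otherwise. Sum over $r$ and over all segment lengths but the last. The total in (i) is at most

$$\frac{L^4c^\ell}{n}\cdot L^2\Big(1+\frac{L^3|S|}n\Big)^L\le\frac{\mathcal Lc^\ell}n,$$

because $\sigma+\tau<1$. Summing over $z$ and adding the paths inside $F$ proves (ii).

*Step 5: decomposing the second epidemic.* Fix $I\subseteq R$ with $|I|=i\ge1$. Suppose the second epidemic is good and $I\subseteq R'$.

Take the union of the paths in $F'$ from $I$ to the roots, and delete the edges that are not in $F$. Call the resulting components *pieces*. The pieces that meet $I$ partition it into families $J_1,\dots,J_h$. Their cores $C_1,\dots,C_h$ are disjoint subtrees of both $F$ and $F'$. Number them so that the top nodes of their pieces have nondecreasing depth in $F'$.

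Let $v_a$ be the top node of $C_a$ in $F'$. The *connector* $P_a$ follows $F'$ from $v_a$ toward the root and stops at the first node of an earlier core or connector. If there is no such node, it ends at the root. We record three facts.

First, no earlier core or connector meets piece $a$. Earlier cores lie in other pieces. An earlier connector, once it leaves its own piece, is strictly shallower than every node of piece $a$. It follows that the cores and connectors are edge-disjoint. It also follows that a connector stopping on an earlier core or connector has left its piece, and so uses a pair outside $F$.

Second, the remaining connectors end at distinct seeds of the second epidemic.

Third, in the transmission times of the second epidemic,

$$\operatorname{time}(P_a)+\operatorname{time}(C_a)/|J_a|\le t.$$

For fixed edge-disjoint cores and connectors, these $h$ events are independent.

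*Step 6: summation.* Fix the unordered partition of $I$, which fixes the cores. For each family, specify the node $v_a$, the length $\ell_a<L$ of its connector, and the way the connector ends. It ends at a new seed, at a specified node of a core, or at a specified position along another connector. The last two options give at most $3iL$ choices.

Only specifications in which the references between connectors are acyclic can occur. For each of these, sum over the connectors one at a time, always choosing one to which no remaining connector refers. A connector with a prescribed endpoint contributes at most $\mathcal Lc^{\ell_a}/n$ by (i), wherever that endpoint lies. A connector ending at a new seed contributes at most $\mathcal Lc^{\ell_a}N/n$, by (ii) and (4).

Now multiply by the probability of the time constraint and by $(q/p)^{|J_a|}$, and sum over the specifications. The family $J_a$ contributes at most

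$$i\,\mathcal L^{|J_a|}\Big(\frac qp\Big)^{|J_a|}\frac Nn\,u\big(|J_a|,|E(C_a)|\big)=i\,\mathcal L^{|J_a|}\frac{A(J_a)}{Q(J_a)}.$$

Sum over $I$ and its partitions, and use $i^h/h!\le e^i$ with $i=\sum_a|J_a|$. Conditionally on the first epidemic,

$$
\begin{aligned}
\sum_{\emptyset\ne I\subseteq R}p^{-|I|}\,\mathbb P(\text{second good},\ I\subseteq R')
&\le\sum_{h\ge1}\ \sum_{J_1,\dots,J_h}\frac{i^h}{h!}\prod_{a=1}^h\mathcal L^{|J_a|}\frac{A(J_a)}{Q(J_a)}\\
&\le\sum_{h\ge1}\Big(\sum_J(e\mathcal L)^{|J|}\frac{A(J)}{Q(J)}\Big)^h .
\end{aligned}
$$

By (8), this is at most $\sum_{h\ge1}n^{-\varepsilon h/4}=o(1)$, uniformly over good first epidemics. Hence $\mathbb E\Psi=o(1)$. □

**COROLLARY 1. [Causative Network]** *Let $G_1$ and $G_2$ be independent copies of $G(n,c/n)$, both observed. Suppose an epidemic satisfying (3) runs on one of them. If $\beta<\beta^*$, that graph can be identified w.h.p. in polynomial time. If $\beta>\beta^*$, every test has risk at least $1-o(1)$.*

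PROOF. If the epidemic runs on $G_2$, then $Y$ is independent of $G_1$ and uniform given its size. So for $\beta<\beta^*$, it suffices to run the Ball Census Algorithm on $G_1$. For $\beta>\beta^*$, Theorem 2 shows that both hypotheses are within $o(1)$ of the law of $(G_1,G_2,W)$. □

## 4. MIXED INFECTION TYPES

The second problem of [14] is to decide which of two superposed mechanisms dominates. In this section, transmission times are exponential with mean 1.

*Process 1* satisfies (3), so almost all of its infections come from contacts. *Process 0* has the same $p$ and $q$, with outside rate $\gamma_0$ and duration $t_0$ satisfying

$$1+\gamma_0t_0=n^{\sigma+\tau+o(1)},\qquad t_0\le n^{-\varepsilon_0}\tag{9}$$

for some fixed $\varepsilon_0>0$. The two infections then have the same size exponent, but almost all infections in Process 0 are seeds. The bound on $t_0$ is the weak-epidemic assumption of [14, Theorem 5], written in our scaling.

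Process 0 may itself be distinguishable from a random sickness, so Theorem 1 alone does not settle this problem.

**THEOREM 3. [Dominant Component]** *Assume (3) and (9), with exponential transmission times, and let $\beta^*$ be the exponent of Process 1. If $\beta<\beta^*$, a polynomial-time test that knows the parameters distinguishes the two processes with vanishing risk. If $\beta>\beta^*$, every test has risk at least $1-o(1)$.*

PROOF. For Process 0, formula (1) becomes

$$\beta^\circ=\sup_{j\ge1}\min_{0\le s\le1/2}\Big\{\rho s+\frac{\sigma+\tau-s}j\Big\},$$

and $\beta_1\le\beta^\circ\le\beta^*$. If $\beta>\beta^*$, Theorem 2 applies to both processes and proves the second claim.

Now let $\beta<\beta^*$. In Process 0, a given path of $m$ edges is crossed in time with probability at most $t_0^m$. Fix a graph whose degrees are at most $\mathcal L$, and use the uniform start. By (4), there is a constant $\varepsilon_1>0$ such that, for all distinct $x,x'$,

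$$\mathbb P(x\in S,\ x\text{ not a seed})\le n^{\sigma+\tau-1-\varepsilon_1},\qquad \mathbb P(x,x'\in S)\le n^{\sigma+\tau-1-\varepsilon_1}.\tag{10}$$

For the second bound, either both nodes are seeds or one of them is an infected non-seed. We consider three cases, with $\delta>0$ small.

*Case 1: $\beta<\beta_1$.* Under Process 1, Step 1 of Theorem 1 gives $D(Y)=n^{\kappa+o(1)}$ w.h.p.

Under Process 0, the set $Y$ is the union of a set with independent and identically distributed memberships, possibly the initial node, and the reporting non-seeds. On the first set, $D$ has mean 0 and variance at most $\mathcal L(np+n^{\kappa+o(1)})$. The last set has expected size at most $n^{\kappa-\varepsilon_1}$ by (10). Thus comparing $D(Y)$ with $n^{\kappa-\delta}$ separates the processes.

*Case 2: $\beta_1\le\beta<\beta^\circ$.* Here (5) holds, and for some $j\ge2$,

$$\omega:=\sigma+\tau-j\beta>\tfrac12\max(0,1-j\rho).$$

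Together with (5), this gives $\beta<\rho/2$. Hence $p/q$ is polynomially small. Let $H=H_{j,j}$.

Under Process 1, all but $o(|S|)$ infected nodes lie in trees of $F$ with at least $j$ nodes. Each such node has at least $j$ infected nodes in its ball of radius $j$. By Lemma 1(a), we can greedily select $n^{\sigma+\tau-o(1)}$ of these balls that are disjoint. Each holds $j$ true reports with probability at least $q^j$, and misses $W$ with probability $1-o(1)$. So w.h.p. $H(Y)-H(W)\ge n^{\omega-o(1)}$.

Under Process 0, a ball counted by $H(Y)$ but not by $H(W)$ contains $j$ reports of which at least one is true. Separate the case of exactly one true report from the case of two or more, and apply (10). The expected number of such balls is at most

$$n^{\sigma+\tau+o(1)}\big(qp^{j-1}+n^{-\varepsilon_1}q^j\big),$$

which is polynomially smaller than $n^\omega$.

Draw an independent copy $W'$ of $W$. By Lemma 3, w.h.p. $|H(W)-H(W')|\le n^{(1-j\rho)/2+\delta}$. Thus comparing $H(Y)-H(W')$ with $n^{\omega-\delta}$ separates the processes.

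*Case 3: $\beta^\circ\le\beta<\beta^*$.* Again (5) holds, so $\rho<1$. Keep each report independently with probability $n^{-\delta}$. The result follows the same reporting model, with exponents $\beta+\delta$ and $\rho+\delta\le 1$.

This change raises $\beta^\circ$ by at most $\delta/2$ and does not lower $\beta^*$. For small $\delta$, Theorem 2 therefore applies to the thinned Process 0, and Theorem 1 applies to the thinned Process 1. W.h.p. the Ball Census Algorithm returns Random on the first and Epidemic on the second. □

## 5. EXAMPLES

**Large outbreaks.** Milling et al. [14] note that the trace of the network fades as the infection grows. Formula (1) gives the exact size beyond which only the degrees matter for the exponent.

**COROLLARY 2.** *We have $\beta^*=\beta_1$ for every $\rho\in(0,1]$ if and only if $\sigma+\tau(1-\theta(1/2))\ge1/2$. For a single-source SI epidemic, this condition reads*

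$$\tau\ge\frac12+\frac1{2\sqrt c}.$$

PROOF. Taking $s=1/2$ in (1) gives

$$\beta_j\le\frac\rho2+\max\Big\{\frac{\sigma+\tau-1/2}j,\ \frac{\sigma-1/2}j+\tau\theta(1/2)\Big\}.$$

Under the stated condition, both terms in the maximum are at most $\sigma+\tau-1/2$. Hence $\beta_j\le\beta_1$.

Conversely, $\beta^*\ge\beta_\infty:=\lim_j\beta_j=\min_s\{\rho s+\tau\theta(s)\}$. For $\rho\le-\tau\theta'(1/2)$, this equals $\rho/2+\tau\theta(1/2)$, which exceeds $\beta_1$ when the condition fails. Finally, $\theta(1/2)=1/(\sqrt c+1)$ in the SI model. □

**Infinitely many phases.** Every term in (1) is needed. Fix $j\ge2$, take $\rho=1/j$, and let $0<\sigma<1/2$. At $\tau=0$,

$$\beta_i=\min\Big\{\frac\sigma i,\ \frac\rho2-\frac{1/2-\sigma}i\Big\}.$$

The first expression strictly decreases in $i$, the second strictly increases, and they agree at $i=j$. Raising $\tau$ changes every $\beta_i$ by at most $\tau$. So $j$ is the unique maximizer for all small $\tau>0$.

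**Intermediate scales.** Take the SI model with $c=9$, $\sigma=0.3$, $\tau=0.1$ and $\rho=0.6$. The exponents associated with degrees, with clusters of bounded size, and with one crowded ball are $\beta_1=0.2$, $\beta^\circ=0.2$ and $\beta_\infty=0.1$. Taking $s=0$ shows that $\beta_j\le0.2$ for $j\ge3$. For $j=2$, the minimum occurs where $\theta(s)=1/2$, and

$$\beta^*=\beta_2=0.2+0.1\,\frac{\log(9/5)}{\log9}\approx0.227.$$

Near this boundary there are about $n^{0.173}$ true reports among $n^{0.4}$ false positives. The epidemic is revealed by counting the balls of about $n^{0.1}$ nodes that contain at least two reports.
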